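\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\match}{match}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rr}{\mathcal{R}}
\newcommand{\Vs}{\mathcal{V}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\ee}{\mathrm{e}}

\title{Inverse Policy Evaluation Without the Horizon Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse policy evaluation (IPE) turns a value estimate into a policy that tries to realize it. Combined with approximate value iteration, IPE is known to lose at most the estimation error plus a Bellman residual multiplied by the horizon $1/(1-\gamma)$. We give a form of IPE for which the second term is absent. It rests on a monotone, nonexpansive retraction onto the non-convex set of value functions, which can be chosen to be computable in polynomial time. In the worst case no inverse has a smaller loss, at any iteration and for any error sizes. We also determine, up to an absolute constant, the additional loss caused by limiting the inverse to $m$ steps of lookahead. Finally, assuming $\mathrm{P}\ne\mathrm{NP}$, the best polynomial-time approximation factor for finding the policy nearest to an estimate is exactly $1+\gamma$ for state values and exactly $(1+\gamma)/(1-\gamma)$ for action values.
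\end{abstract}

\section{Behavior from Value Estimates}

A value-based agent learns predictions of return and must then convert them into actions. The usual conversion is greedy. \citet{chan} proposed a different one, \emph{inverse policy evaluation} (IPE), which searches for a policy under which the predictions would be correct. If the estimate is the value function of some policy, IPE returns such a policy.

Estimates need not be value functions, even when they come from exact value iteration \citep{dadashi}. An inverse is therefore useful only if it is stable: an estimate near the value function of a policy should produce a policy with nearly that value function. The main theorems of \citet{chan} establish stability up to a factor of the horizon $H=1/(1-\gamma)$. Value iteration itself accumulates errors over $H$ steps, so an error of size $\epsilon$ per iteration leads to a bound of order $H^2\epsilon$.

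We show that inversion need not amplify errors at all. Our contributions are: 1) a monotone, nonexpansive inverse of policy evaluation, 2) a version of the main theorems of \citet{chan} with the residual term deleted, together with improvement in every state, 3) lower bounds showing that this guarantee is exactly optimal and that our finite-lookahead version is optimal up to a constant, and 4) the exact approximability of the nearest-policy problem, for both state values and action values.

\section{Markov Decision Processes}

We consider a finite Markov decision process (MDP) with states $\St$, transition probabilities $p(s'|s,a)$, expected rewards $r(s,a)$ and discount $\gamma\in(0,1)$. Policies are stationary and may be stochastic. Their value functions are $V^\pi$ and $Q^\pi$, and $V^*$ is the optimal state-value function. Inequalities, maxima, minima and the positive part $x_+$ are taken coordinatewise. For $W\in\mathbb{R}^{\St}$, let
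\[
Q_W(s,a)=r(s,a)+\gamma\sum_{s'}p(s'|s,a)W(s').
\]
We call one computation of $Q_W$ a \emph{sweep}. The Bellman operators are
\[
\T^\pi W(s)=\sum_a\pi(a|s)Q_W(s,a),\qquad \T^*W(s)=\max_aQ_W(s,a),\qquad \T_*W(s)=\min_aQ_W(s,a).
\]

The set $\Vs$ of all functions $V^\pi$ is a polytope, in general non-convex \citep{dadashi}. By mixing two actions, a policy can place $\T^\pi W(s)$ anywhere between $\T_*W(s)$ and $\T^*W(s)$, separately in each state. Since $W=V^\pi$ exactly when $\T^\pi W=W$, this gives the description of \citet{wang}:
\begin{equation}\label{eq:polytope}
\Vs=\{W:\ \T_*W\le W\le\T^*W\}.
\end{equation}

Throughout, $\|x\|=\max_s|x(s)|/w(s)$, where $w>0$ satisfies $\sum_{s'}p(s'|s,a)w(s')\le w(s)$ for all $s,a$. These are the weighted maximum norms in which every $\T^\pi$ is a $\gamma$-contraction. The choice $w=1$ gives $\|\cdot\|_\infty$. None of our constructions depends on $w$.

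\section{Approximate Value Iteration}

Let $\T$ be a $\gamma$-contraction in $\|\cdot\|$ whose fixed point $V^\circ$ lies in $\Vs$. The main case is $\T=\T^*$ and $V^\circ=V^*$. By \eqref{eq:polytope}, any $\gamma$-contraction lying between $\T_*$ and $\T^*$ also qualifies. Examples are the evaluation operator of a fixed policy and the mellowmax backup \citep{asadi}. Approximate value iteration generates
\begin{equation}\label{eq:avi}
V_{i+1}=\T V_i+\epsilon_{i+1},
\end{equation}
and induction on $k$ gives
\begin{equation}\label{eq:Dk}
\|V_k-V^\circ\|\le D_k:=\gamma^k\|V_0-V^\circ\|+\sum_{t=0}^{k-1}\gamma^t\|\epsilon_{k-t}\|.
\end{equation}
For $\T=\T^*$ and $\pi_k\in\argmin_\pi\|\T^\pi V_k-V_k\|$, Theorem 2 of \citet{chan} states that
\begin{equation}\label{eq:old}
\|V^{\pi_k}-V^*\|\le D_k+H\Big(\gamma^k\|V_1-V_0\|+\|\epsilon_k\|+\sum_{t=1}^{k-1}\gamma^t\|\epsilon_{k-t+1}-\epsilon_{k-t}\|\Big).
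\end{equation}
Their Theorem 1 is the case without errors. We know of no later improvement of \eqref{eq:old} for IPE.

Greedy policies also pay a horizon factor. Their loss is at most $2\gamma HD_k$ \citep{singh}, and this is tight \citep{scherrer}. \citet{xi} recently showed that sampling noise alone can produce the extra factor in fitted Q-iteration.

Several remedies are known for control. \citet{scherrer} cycle through past greedy policies and reach a limiting loss of $2\gamma H\epsilon$ with a non-stationary policy. \citet{vieillard} obtain a bound linear in $H$ by adding KL regularization to the iteration. When further exact sweeps are available, anchored iterations reduce the Bellman residual at a rate that is optimal up to constants \citep{lee,zurek}. None of these methods inverts policy evaluation, because each steers toward an optimal policy whatever the estimate describes.

We call a map from an MDP and an estimate $V$ to a policy $\pi$ an \emph{inverse} if $V^\pi=V$ whenever $V\in\Vs$. One obvious inverse selects a point of $\Vs$ nearest to $V$, and its loss is at most $2D_k$ by the triangle inequality. We will see that this inverse is NP-hard to compute, and that a tractable one has a better guarantee.

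\section{Stable Inverse Policy Evaluation}

The proofs are collected in the appendix.

Given a target $V$ and a table of action values $G$, define
\[
[V]_G(s)=\max\Big\{\min_aG(s,a),\ \min\big\{V(s),\ \max_aG(s,a)\big\}\Big\}.
\]
This is the number nearest to $V(s)$ among the averages of $G(s,\cdot)$. Let $\match(V,G)$ be the policy that attains it by mixing the first minimizing and the first maximizing action, in a fixed ordering of the actions. Write
\[
F(V,W)=[V]_{Q_W}=\max\{\T_*W,\ \min\{V,\T^*W\}\}.
\]
Then $\pi=\match(V,Q_W)$ satisfies $\T^\pi W=F(V,W)$.

The policy $\match(V,Q_V)$ minimizes $|\T^\pi V-V|$ in every state, so it is an evaluation policy in the sense of \citet{chan}. We call it \emph{one-step IPE}. It uses $V$ both as the target and as the prediction of what follows the next transition. Where the target is unattainable, that prediction is wrong, and the preceding states do not compensate.

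We keep $V$ as the target and require the prediction to be correct. The map $W\mapsto F(V,W)$ is a $\gamma$-contraction (Lemma~\ref{lem:basic}), so there is a unique vector $\Rr V$ with
\begin{equation}\label{eq:R}
\Rr V=F(V,\Rr V).
\end{equation}
The \emph{stable evaluation policy} of $V$ is $\pi=\match(V,Q_{\Rr V})$. It satisfies $\T^\pi\Rr V=\Rr V$, and hence $V^\pi=\Rr V$. Thus $\pi$ comes as close to $V$ as its own true action values permit.

\subsection{How much estimation error reaches the policy?}

\begin{proposition}\label{prop:retract}
The map $\Rr$ has the following properties, for all $V,V'\in\mathbb{R}^{\St}$.
\begin{enumerate}
\item[(i)] $\Rr V\in\Vs$, and $\Rr V=V$ if $V\in\Vs$.
\item[(ii)] $\|(\Rr V-\Rr V')_+\|\le\|(V-V')_+\|$. In particular, $\|\Rr V-\Rr V'\|\le\|V-V'\|$, and $V\le V'$ implies $\Rr V\le\Rr V'$.
\item[(iii)] $\|\Rr V-V\|\le(1+\gamma)\min_\beta\|V^\beta-V\|$, where $\beta$ ranges over all policies.
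\end{enumerate}
\end{proposition}

By (i) and (ii), the stable evaluation policy $\pi$ of $V$ satisfies
\begin{equation}\label{eq:allbeta}
\|V^\pi-V^\beta\|\le\|V-V^\beta\|\qquad\text{for every policy }\beta.
\end{equation}
The state-value forms of Propositions 1 and 2 of \citet{chan} give \eqref{eq:allbeta} and the Lipschitz bound in (ii) with the constant $(1+\gamma)H$ in place of $1$, plus residual terms.

The set $\Vs$ is the fixed-point set of the nonexpansive map $V\mapsto F(V,V)$. Once this is noticed, the existence of some nonexpansive retraction also follows from the general theory of \citet{bruck}. Equation \eqref{eq:R} supplies one that is explicit and monotone and that satisfies (iii).

\subsection{How can the inverse be computed?}

Iterating \eqref{eq:R} converges at rate $\gamma$. For an exact algorithm that remains efficient as $\gamma\to1$, we enforce the two inequalities in \eqref{eq:polytope} one after the other.

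\begin{proposition}\label{prop:poly}
The equations $U=\min\{V,\T^*U\}$ and $L=\max\{U,\T_*L\}$ have unique solutions. The map $\Rr':V\mapsto L$ has properties (i)--(iii) of Proposition~\ref{prop:retract}. A policy with value function $L$ can be found by solving at most $2|\St|$ linear programs, in time polynomial in the bit length of the MDP, $\gamma$ and $V$.
\end{proposition}

The stable evaluation policy can also be learned from single transitions, without a model:
\begin{equation}\label{eq:td}
G_{t+1}(S_t,A_t)=G_t(S_t,A_t)+\alpha_t\big(R_{t+1}+\gamma[V]_{G_t}(S_{t+1})-G_t(S_t,A_t)\big).
\end{equation}
The other entries of the table are left unchanged. This is an instance of generalized Q-learning \citep{szepesvari}.

\begin{proposition}\label{prop:td}
Fix $V$. Suppose that rewards are bounded and that $\alpha_t\in[0,1]$ is chosen before the transition is drawn. Suppose also that, almost surely, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$ over the visits to each state-action pair. Then $\pi_t=\match(V,G_t)$ satisfies $V^{\pi_t}\to\Rr V$ almost surely.
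\end{proposition}

\section{Stable IPE for Control}

We now apply the new inverse to the iterates of \eqref{eq:avi}. The iteration is unchanged, and the inverse is told neither $\T$ nor the size of the errors.

\begin{theorem}[Stable VI-IPE]\label{thm:main}
Let $V_k$ be generated by \eqref{eq:avi}, from any $V_0$ and with any errors, and let $\pi_k$ be the stable evaluation policy of $V_k$. Then
\[
\|V^{\pi_k}-V^\circ\|\le\gamma^k\|V_0-V^\circ\|+\sum_{t=0}^{k-1}\gamma^t\|\epsilon_{k-t}\|=D_k.
\]
If $\T=\T^*$ and $\bar\pi_k$ is the stable evaluation policy of $\max_{j\le k}V_j$, then in addition
\[
V^{\bar\pi_0}\le V^{\bar\pi_1}\le V^{\bar\pi_2}\le\cdots\qquad\text{and}\qquad\|V^{\bar\pi_k}-V^*\|\le\min_{j\le k}D_j.
\]
If moreover the errors vanish and $V_0\le\T^*V_0$, then $\bar\pi_k=\pi_k$. All of these statements also hold for the polynomial-time inverse of Proposition~\ref{prop:poly}.
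\end{theorem}

The first bound is \eqref{eq:old} with the entire term multiplied by $H$ removed. When $\|\epsilon_i\|\le\epsilon$, the limiting loss is at most $H\epsilon$, whereas the right side of \eqref{eq:old} can approach $2H^2\epsilon$.

An agent that wants only $V^*$, and can afford unlimited exact sweeps, could simply solve the MDP. That would not give Theorem~\ref{thm:main}, in which a single inverse follows every target $V^\circ$. It does raise the question of how many sweeps are needed. Algorithm~\ref{alg} uses exactly $m$, and for $m=1$ it is one-step IPE. It applies the iteration of \citet{halpern} to $F(V,\cdot)$, with the weights of \citet{sabach}, and then switches to plain iteration as in \citet{zurek}.

\begin{algorithm}[htb]
\caption{$m$-step inverse policy evaluation}\label{alg}
\begin{algorithmic}
\State Input: estimate $V$, depth $m\ge1$.
\State $n\gets\min\{m,\lfloor H\rfloor\}$, \quad $W_0\gets V$
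\For{$j=1,\dots,m-1$}
\State $\lambda_j\gets j/(j+2)$ if $j<n$, and $\lambda_j\gets1$ otherwise
\State $W_j\gets(1-\lambda_j)V+\lambda_jF(V,W_{j-1})$
\EndFor
\State \Return $\match(V,Q_{W_{m-1}})$
\end{algorithmic}
\end{algorithm}

The effect of the depth is measured by
\[
\kappa_m=\frac{(1+\gamma)\gamma^m}{1-\gamma^{m+1}}\le\frac{2H}{m+1},
\]
where the inequality follows from $1-\gamma^{m+1}\ge(1-\gamma)(m+1)\gamma^m$.

\begin{theorem}[$m$-step VI-IPE]\label{thm:depth}
For every $V$ and every policy $\beta$, the output $\pi$ of Algorithm~\ref{alg} satisfies
\[
\|V^\pi-V^\beta\|\le(1+4\ee\,\kappa_m)\|V-V^\beta\|.
\]
In particular, Algorithm~\ref{alg} is an inverse, and its output $\pi_k$ on the iterate $V_k$ of \eqref{eq:avi} satisfies
\[
\|V^{\pi_k}-V^\circ\|\le(1+4\ee\,\kappa_m)D_k.
\]
\end{theorem}

This removes the horizon factor at the same average cost as one-step IPE. Take $m=\lfloor H\rfloor$, so that $\kappa_m\le2$, and recompute the policy once every $m$ iterations. This costs one sweep per iteration on average. The policy in use at iteration $k$ comes from some $V_j$ with $0\le k-j\le H-1$. Since $D_{i+1}\ge\gamma D_i$, we have $D_j\le\gamma^{1-H}D_k\le\ee D_k$. The loss is therefore at most $\ee(1+8\ee)D_k$, for every $k$ and every $\gamma$.

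\section{Limits of IPE}

\textbf{Question 1: Can another inverse do better?}
Say that an inverse has \emph{depth $m$} if, for each state $s$, the distribution $\pi(\cdot|s)$ depends on the rewards only at states reachable from $s$ in fewer than $m$ transitions. It may depend in any way on the whole estimate and the whole transition kernel. Algorithm~\ref{alg} has depth $m$, because $W_j(s)$ involves only rewards fewer than $j$ transitions from $s$.

\begin{theorem}[Optimality]\label{thm:lower}
Fix $\gamma\in(0,1)$, integers $k\ge0$ and $m\ge1$, and numbers $\eta_0,\dots,\eta_k\ge0$. For each statement below, there are a deterministic MDP and a run of \eqref{eq:avi} with $\T=\T^*$, $\|V_0-V^*\|_\infty=\eta_0$ and $\|\epsilon_j\|_\infty=\eta_j$ for $1\le j\le k$, on which the statement holds.
\begin{enumerate}
\item[(a)] Every inverse maps $V_k$ to a policy $\pi$ with $\|V^\pi-V^*\|_\infty=D_k$.
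\item[(b)] Every inverse of depth $m$ maps $V_k$ to a policy $\pi$ with $\|V^\pi-V^*\|_\infty\ge(1+\kappa_m)D_k$.
\end{enumerate}
\end{theorem}

Thus $D_k$ is the exact minimax loss over all inverses, and the minimax excess due to depth $m$ lies between $\kappa_mD_k$ and $4\ee\,\kappa_mD_k$. Since $1+\kappa_1=H$, one-step IPE can really lose $HD_k$. No sharper analysis of that rule could give Theorem~\ref{thm:main}. As $\gamma\to1$, a depth of order $H$ is necessary and sufficient for a loss of order $D_k$.

\medskip\noindent
\textbf{Question 2: Does one-step IPE already improve monotonically?}
It does not, although its bound \eqref{eq:old} decreases when there are no errors. Take a path $x\to y\to z\to o$, where $o$ is absorbing. The move from $z$ pays $1$ and the other moves pay $0$. Give $x$ a second action that moves to $o$ and pays $\gamma^2/2$. Run exact value iteration from $V_0=0$, which satisfies $V_0\le\T^*V_0$.

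Under both $V_0$ and $V_1$, the two actions at $x$ have backed-up values $0$ and $\gamma^2/2$. As $V_0(x)=0$ and $V_1(x)=\gamma^2/2$, one-step IPE takes the first action at $k=0$ and the second at $k=1$. Its first policy is optimal, and its second loses $\gamma^2/2$. Theorem~\ref{thm:main} excludes such a decline for the stable evaluation policy.

\medskip\noindent
\textbf{Question 3: How near to the estimate can an efficient inverse get?}
An algorithm has \emph{ratio $c$ for state values} if, given an MDP and $V$ with rational entries, it returns $\pi$ with $\|V^\pi-V\|_\infty\le c\min_\beta\|V^\beta-V\|_\infty$. The ratio for action values is defined in the same way, with $Q$ in place of $V$.

\begin{theorem}[Approximation thresholds]\label{thm:hard}
Fix a rational $\gamma\in(0,1)$.
\begin{enumerate}
\item[(a)] For state values, the inverse of Proposition~\ref{prop:poly} has ratio $1+\gamma$. No polynomial-time algorithm has a smaller constant ratio unless $\mathrm{P}=\mathrm{NP}$.
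\item[(b)] For action values, minimizing $\|\T^\pi Q-Q\|_\infty$ over $\pi$ takes polynomial time and has ratio $(1+\gamma)/(1-\gamma)$. No polynomial-time algorithm has a smaller constant ratio unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}

In (b), $\T^\pi$ is the Bellman operator on action values, and the algorithm is the action-value rule of \citet{chan} in the maximum norm. That rule is therefore optimal among efficient algorithms. By the triangle inequality, an efficient action-value analogue of \eqref{eq:allbeta} cannot have a constant below $2\gamma H$ unless $\mathrm{P}=\mathrm{NP}$. This does not obstruct control with action-value estimates. Applying our inverse to $V=\max_aQ(\cdot,a)$ gives a loss of at most $\|Q-Q^*\|_\infty$.

The closest hardness results we know concern minimizing the Bellman residual over a linear class \citep{petrik} and maximizing a linear functional over $\Vs$ \citep{bellemare}.

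\section{Discussion and Conclusion}

We have shown 1) that policy evaluation has an efficient inverse that never enlarges the distance to any state-value function, 2) that this inverse attains the minimax loss when combined with approximate value iteration, 3) that lookahead on the order of the horizon is needed to come within a constant of this loss, and 4) that efficient inversion of action values must pay the horizon factor unless $\mathrm{P}=\mathrm{NP}$.

The results have limits. \citet{chan} allow any norm in which the Bellman operators contract, while we treat the weighted maximum norms that they give as their example. As in their theorems, the sweeps inside the inverse are exact. For sampled transitions we prove only convergence, and only with a table. Finite-sample rates, function approximation inside the inverse, and the gap between the constants of Theorems~\ref{thm:depth} and~\ref{thm:lower} are not addressed here.

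\section*{Broader Impact}

This work is theoretical. A stable inverse can make an agent easier to predict, since a small revision of its estimates changes its expected returns only slightly. The guarantee does not cover individual actions or trajectories, which may change abruptly.

\appendix
\section{Proofs}

Alongside $F$ we use the maps $F^-(V,W)=\min\{V,\T^*W\}$ and $F^+(V,W)=\max\{V,\T_*W\}$. They satisfy $F^-\le F\le F^+$.

\begin{lemma}\label{lem:basic}
Let $\Phi$ be any of $F$, $F^-$ and $F^+$.
\begin{enumerate}
\item[(a)] $\|(\Phi(V,W)-\Phi(V',W'))_+\|\le\max\{\|(V-V')_+\|,\ \gamma\|(W-W')_+\|\}$. The same inequality holds without the positive parts.
\item[(b)] $\Phi(V,\cdot)$ is a $\gamma$-contraction. Its fixed point $\Rr_\Phi V$ satisfies $\|(\Rr_\Phi V-\Rr_\Phi V')_+\|\le\|(V-V')_+\|$.
\item[(c)] If $X\in\Vs$, then $\Phi(X,X)=X$, so $\Rr_\Phi X=X$.
\item[(d)] If $X\in\Vs$, $\|V-X\|\le D$ and $\|W-X\|\le D$, then
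\[
\|\Phi(V,W)-X\|\le D\qquad\text{and}\qquad\|\Phi(V,W)-V\|\le(1+\gamma)D.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $c=\|(V-V')_+\|$ and $c'=\|(W-W')_+\|$. Then $V(s)\le V'(s)+cw(s)$. The condition on $w$ gives $Q_W(s,a)\le Q_{W'}(s,a)+\gamma c'w(s)$. The number $\Phi(V,W)(s)$ is formed from $V(s)$ and the $Q_W(s,a)$ by taking maxima and minima. It therefore exceeds $\Phi(V',W')(s)$ by at most $\max\{c,\gamma c'\}w(s)$. Exchanging the two pairs of arguments gives the two-sided inequality.

(b) Contraction is (a) with $V=V'$. By (a), the number $x=\|(\Rr_\Phi V-\Rr_\Phi V')_+\|$ satisfies $x\le\max\{c,\gamma x\}$. As $\gamma<1$ and $c\ge0$, this forces $x\le c$.

(c) This is immediate from \eqref{eq:polytope}.

(d) The first inequality follows from (a) and (c). For the second, \eqref{eq:polytope} gives
\begin{align*}
\T^*W&\ge\T^*X-\gamma Dw\ge X-\gamma Dw\ge V-(1+\gamma)Dw,\\
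\T_*W&\le\T_*X+\gamma Dw\le X+\gamma Dw\le V+(1+\gamma)Dw.
\end{align*}
Hence $V-(1+\gamma)Dw\le F^-(V,W)\le\Phi(V,W)\le F^+(V,W)\le V+(1+\gamma)Dw$.
\end{proof}

\subsection{The stable inverse}

\begin{proof}[Proof of Proposition~\ref{prop:retract}]
We saw after \eqref{eq:R} that $\Rr V$ is the value function of a policy. The rest of (i) is Lemma~\ref{lem:basic}(c), and (ii) is Lemma~\ref{lem:basic}(b). For (iii), take any $X\in\Vs$ and put $D=\|V-X\|$. By (i) and (ii), $\|\Rr V-X\|\le D$. Lemma~\ref{lem:basic}(d) with $W=\Rr V$ now gives $\|\Rr V-V\|\le(1+\gamma)D$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
The solutions are $U=\Rr_{F^-}V$ and $L=\Rr_{F^+}U$. By Lemma~\ref{lem:basic}(b) and (c), the composition $\Rr'$ satisfies (ii) and fixes every point of $\Vs$.

We have $L\ge\T_*L$ and $L\ge U$. The latter gives $U\le\T^*U\le\T^*L$. Since also $\T_*L\le\T^*L$, we obtain $L=\max\{U,\T_*L\}\le\T^*L$. Thus $L\in\Vs$, and $L$ is the value function of $\match(L,Q_L)$. This proves (i).

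For (iii), take $X\in\Vs$ and put $D=\|V-X\|$. Both $U$ and $L$ lie within $D$ of $X$. Because $U\le V$,
\[
F^-(V,U)=U\le L=F^+(U,L)\le F^+(V,L).
\]
By Lemma~\ref{lem:basic}(d), both ends lie within $(1+\gamma)D$ of $V$, and hence so does $L$.

To compute $U$ we grow an active set, in the manner of \citet{chandra}. For $B\subseteq\St$, let $\T_BW$ equal $\T^*W$ on $B$ and $V$ off $B$. The operator $\T_B$ is a monotone contraction. Its fixed point $U_B$ is the optimal value function of the MDP that terminates outside $B$ with payoff $V$, so one linear program computes it. Start from $B_0=\emptyset$, for which $U_{B_0}=V$, and set
\[
B_{i+1}=B_i\cup\{s:\ \T^*U_{B_i}(s)<V(s)\}.
\]
Then $\T_{B_{i+1}}U_{B_i}\le U_{B_i}$, with equality except at the newly added states. Iterating $\T_{B_{i+1}}$ gives $U_{B_{i+1}}\le U_{B_i}$, so every $U_{B_i}$ is at most $V$.

After at most $|\St|$ enlargements we reach a set $B$ that no longer grows. On $B$ we have $U_B=\T^*U_B\le V$, and off $B$ we have $U_B=V\le\T^*U_B$. Hence $U_B=U$. Each linear program uses only the input data, so $U$ has polynomial bit length. The same procedure, applied to the rewards $-r$ and the target $-U$, computes $-L$.
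\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:td}]
We use the following result \citep[Proposition 4.4]{bertsekas}. Let $\mathcal{H}$ be a contraction in $\|\cdot\|_\infty$. Let each coordinate of $G_t$ move toward the corresponding coordinate of $\mathcal{H}G_t$ plus noise, with nonnegative step sizes that have an infinite sum and a finite sum of squares. If the noise has conditional mean zero and conditional variance at most $C(1+\|G_t\|_\infty^2)$ for a constant $C$, then $G_t$ converges almost surely to the fixed point of $\mathcal{H}$.

The update \eqref{eq:td} has this form with $\mathcal{H}G=Q_{[V]_G}$. This map is a $\gamma$-contraction because $\|[V]_G-[V]_{G'}\|_\infty\le\|G-G'\|_\infty$. The variance condition holds because $\|[V]_G\|_\infty\le\|G\|_\infty$. Let $W=\Rr V$. Then $[V]_{Q_W}=W$, so $Q_W$ is the fixed point and $G_t\to Q_W$.

In each state, $\T^{\pi_t}W$ is the $\pi_t$-average of $Q_W$, and $[V]_{G_t}$ is the $\pi_t$-average of $G_t$. Therefore
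\[
\|\T^{\pi_t}W-W\|_\infty\le\|\T^{\pi_t}W-[V]_{G_t}\|_\infty+\|[V]_{G_t}-[V]_{Q_W}\|_\infty\le2\|G_t-Q_W\|_\infty.
\]
It follows that $\|V^{\pi_t}-W\|_\infty\le2H\|G_t-Q_W\|_\infty\to0$.
\end{proof}

\subsection{Upper bounds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $V^\circ\in\Vs$, Proposition~\ref{prop:retract} and \eqref{eq:Dk} give
\[
\|V^{\pi_k}-V^\circ\|=\|\Rr V_k-\Rr V^\circ\|\le\|V_k-V^\circ\|\le D_k.
\]
Now let $\T=\T^*$ and $\bar V_k=\max_{j\le k}V_j$. The sequence $\bar V_k$ is nondecreasing and $\Rr$ is monotone, so $V^{\bar\pi_k}=\Rr\bar V_k$ is nondecreasing. For $j\le k$ we have $\Rr V_j\le\Rr\bar V_k\le V^*$, where the last inequality holds because $\Rr\bar V_k\in\Vs$. Hence $\|V^{\bar\pi_k}-V^*\|\le\|\Rr V_j-V^*\|\le D_j$.

If the errors vanish and $V_0\le\T^*V_0$, then $V_k$ is nondecreasing by monotonicity of $\T^*$, so $\bar V_k=V_k$. Only properties (i) and (ii) were used, and $\Rr'$ has both.
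\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}]
Put $X=V^\beta$, $D=\|V-X\|$, $b=(1+\gamma)D$ and $F_j=F(V,W_j)$. Extend the notation of the algorithm by $\lambda_0=0$, $\lambda_m=1$ and $W_m=F_{m-1}$. This agrees with the formula for $\lambda_j$, since $1\le n\le m$. Induction, using Lemma~\ref{lem:basic}(d) and convexity of the norm, gives
\[
\|W_j-X\|\le D\qquad\text{and}\qquad\|F_j-V\|\le b\qquad(0\le j\le m).
\]

Let $d_0=0$ and $d_j=\|W_j-W_{j-1}\|$. We have $W_1-W_0=\lambda_1(F_0-V)$, and for $j\ge2$,
\[
W_j-W_{j-1}=(\lambda_j-\lambda_{j-1})(F_{j-1}-V)+\lambda_{j-1}(F_{j-1}-F_{j-2}).
\]
The weights are nondecreasing and $F(V,\cdot)$ is a $\gamma$-contraction, so
\begin{equation}\label{eq:rec}
d_j\le(\lambda_j-\lambda_{j-1})b+\gamma\lambda_{j-1}d_{j-1}\qquad(1\le j\le m).
\end{equation}
We claim that $d_j\le2b/(j+2)$ for $0\le j<n$. This is clear for $j=0$. For $1\le j<n$, use \eqref{eq:rec}, the claim for $j-1$, and $\gamma\lambda_{j-1}\le j/(j+2)$:
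\[
d_j\le\frac{2b}{(j+1)(j+2)}+\frac{j}{j+2}\cdot\frac{2b}{j+1}=\frac{2b}{j+2}.
\]
At $j=n$ we have $\lambda_n-\lambda_{n-1}=2/(n+1)$, so $d_n\le4b/(n+1)$. For $j>n$, \eqref{eq:rec} reads $d_j\le\gamma d_{j-1}$. Thus $d_m\le4b\gamma^{m-n}/(n+1)$.

The returned policy satisfies $\T^\pi W_{m-1}=W_m$. Consequently
\[
\|V^\pi-W_m\|\le\gamma\|V^\pi-W_{m-1}\|\le\gamma\|V^\pi-W_m\|+\gamma d_m,
\]
which gives $\|V^\pi-W_m\|\le\gamma Hd_m$. Adding $\|W_m-X\|\le D$, we obtain
\[
\|V^\pi-X\|\le D+4(1+\gamma)\gamma^m\cdot\gamma^{1-n}\cdot\frac{H}{n+1}\,D.
\]
Finally,
\[
\gamma^{1-n}\le\gamma^{1-H}=\Big(1+\frac1{H-1}\Big)^{H-1}\le\ee,
\qquad
H(1-\gamma^{m+1})\le\min\{H,m+1\}\le n+1.
\]
These two inequalities give $\|V^\pi-X\|\le(1+4\ee\,\kappa_m)D$. The case $V=V^\beta$ shows that the algorithm is an inverse. The case $V=V_k$, $V^\beta=V^\circ$, together with \eqref{eq:Dk}, gives the last claim.
\end{proof}

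\subsection{Lower bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Here $D_0=\eta_0$ and $D_{j+1}=\gamma D_j+\eta_{j+1}$. If $D_k=0$, every $\eta_j$ is zero and the claims are trivial, so assume $D_k>0$.

(a) Take one state with two actions, paying $0$ and $-(1-\gamma)D_k$. Then $V^*=0$ and $\T^*V=\gamma V$. The sequence $V_j=-D_j$ is a run with $\epsilon_j=-\eta_j$. Its last iterate is the value of always taking the second action, so every inverse returns a policy of value $-D_k$.

(b) \emph{The MDP.} The states are $1,\dots,N$, with $N=m+k+2$. Each state $i$ has a \emph{forward} action, which pays $0$ and leads to $\min\{i+1,N\}$. State $m+1$ also has a \emph{back} action, which pays $-(1+\gamma^m)D_k$ and leads to state $1$. Clearly $V^*=0$.

\emph{The run.} We let the errors travel along the chain, as in the example of \citet{scherrer} for greedy policies. Define $u:\mathbb{Z}\to[-1,1]$ by
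\[
u(i)=\gamma^{m-i}\quad(1\le i\le m),\qquad u(m+1)=-1,\qquad u(i)=0\quad\text{otherwise}.
\]
Set $V_j(i)=D_j\,u(i-k+j)$ for $0\le j\le k$. The support of $i\mapsto u(i-k+j)$ lies in $\{1,\dots,N-1\}$. In particular, $\|V_0-V^*\|_\infty=\eta_0$.

Let $j<k$. Then $V_j(1)=0$, so the back action has backed-up value $-(1+\gamma^m)D_k$. The forward action at $m+1$ has backed-up value $\gamma D_j\,u(m+2-k+j)$. This is nonnegative for $j<k-1$, and equals $-\gamma D_{k-1}\ge-D_k$ for $j=k-1$. The forward action therefore attains the maximum, and
\[
\T^*V_j(i)=\gamma D_j\,u(i-k+j+1)\qquad\text{for all }i,
\]
both sides being zero at $i=N$. It follows that $\epsilon_{j+1}(i)=\eta_{j+1}\,u(i-k+j+1)$, which has norm $\eta_{j+1}$. The run ends at $V_k=D_ku$.

\emph{A second MDP.} Change only the reward at state $m$, to $(1+\gamma)D_k$. In this MDP, $V_k$ satisfies the Bellman equation of the policy that goes back:
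\begin{gather*}
V_k(i)=\gamma V_k(i+1)\quad(i<m),\qquad V_k(m)=(1+\gamma)D_k+\gamma V_k(m+1),\\
V_k(m+1)=-(1+\gamma^m)D_k+\gamma V_k(1),\qquad V_k(i)=0\quad(i>m+1).
\end{gather*}
So in the second MDP an inverse must return a policy with $\T^\pi V_k=V_k$. At state $m+1$ the back action has backed-up value $-D_k=V_k(m+1)$, and the forward action has backed-up value $0$. The policy must therefore go back with probability one.

\emph{Conclusion.} Reaching state $m$ from state $m+1$ takes $m$ transitions. An inverse of depth $m$ thus makes the same choice at $m+1$ in the original MDP. There it pays for the back action once every $m+1$ steps, so
\[
V^*(m+1)-V^\pi(m+1)=\frac{1+\gamma^m}{1-\gamma^{m+1}}\,D_k=(1+\kappa_m)D_k.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(a)]
The upper bound is Proposition~\ref{prop:poly}. For hardness we use \textsc{Set Splitting}: it is NP-complete to decide whether the vertices of a hypergraph can be colored with two colors so that no edge is monochromatic \citep[problem SP4]{garey}.

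Create an absorbing state $o$ with reward $0$. For each vertex $v$, create a state with two actions, which lead to $o$ and pay $+1$ and $-1$. For each edge $h$, create states $h^+$ and $h^-$. Each of these has one action for every $v\in h$, leading to $v$. All actions at $h^+$ pay $-(1+\gamma)$, and all actions at $h^-$ pay $1+\gamma$. The target is $V=0$.

Suppose that a valid coloring by $\pm1$ exists. Let each vertex take the action that pays its color. Let $h^+$ move to a vertex of color $+1$, and let $h^-$ move to a vertex of color $-1$. Then $V^\pi(h^\pm)=\mp1$, so $\|V^\pi\|_\infty\le1$.

Suppose that no valid coloring exists, and let $\pi$ be any policy. Color $v$ according to whether $V^\pi(v)>0$. Some edge $h$ is monochromatic. If its vertices all have positive value, then $V^\pi(h^-)\ge1+\gamma$. Otherwise $V^\pi(h^+)\le-(1+\gamma)$.

An algorithm with ratio $c<1+\gamma$, followed by exact evaluation of its output, therefore decides \textsc{Set Splitting}.
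\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}(b)]
Write $K=(1+\gamma)/(1-\gamma)$. The function
\[
\T^\pi Q(s,a)=r(s,a)+\gamma\sum_{s',a'}p(s'|s,a)\pi(a'|s')Q(s',a')
\]
is affine in $\pi$, so a minimizer $\pi$ of $\|\T^\pi Q-Q\|_\infty$ is found by linear programming. For every policy $\beta$, contraction gives
\[
\|Q^\pi-Q\|_\infty\le H\|\T^\pi Q-Q\|_\infty\le H\|\T^\beta Q-Q\|_\infty\le K\|Q^\beta-Q\|_\infty.
\]

For hardness we use \textsc{Label Cover}. An instance consists of a bipartite multigraph $(I,J,E)$ without isolated vertices, an alphabet $\Sigma$, and a relation $C_e\subseteq\Sigma\times\Sigma$ for each edge. A labeling of the vertices satisfies $e=(x,y)$ if the pair of labels of $x$ and $y$ lies in $C_e$. For every $\delta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish the following two cases \citep{arora,raz}: some labeling satisfies all edges, or no labeling satisfies more than a fraction $\delta$ of them.

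Fix $c$ with $1\le c<K$. Choose rational numbers $\theta\in(0,1/K]$ and $\delta>0$ so small that, with $g=\gamma(1-\theta)$,
\begin{equation}\label{eq:gap}
\frac{1+g-4\delta}{1-g}>c.
\end{equation}
This is possible because the left side tends to $K$ as $\theta,\delta\to0$. Given an instance for this $\delta$, put $M=2|\Sigma|/(\gamma\theta)$, and let $\nu$ be the distribution on $J$ that is proportional to degree.

\emph{The MDP.} There are four kinds of states.
\begin{itemize}
\item The state $o$ is absorbing and has reward $0$.
\item Each $(x,\sigma)\in I\times\Sigma$ is a state with two actions. They lead to $o$ and pay $0$ and $M$.
\item Each $x\in I$ is a state with one action. It pays $-2/\theta$ and leads to $(x,\sigma)$ with $\sigma$ uniform.
\item Each $y\in J$ is a state with one action for every $\tau\in\Sigma$, paying $-(1+g)$. With probability $1-\theta$, the next state is drawn from $\nu$. With probability $\theta$, an edge $e=(x,y)$ at $y$ and a label $\sigma$ are drawn uniformly and independently. The next state is then $(x,\sigma)$ if $(\sigma,\tau)\in C_e$, and $o$ otherwise.
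\end{itemize}
The target $Q$ equals the immediate reward at the states $(x,\sigma)$ and is $0$ everywhere else. Every policy matches it exactly at $o$ and at the states $(x,\sigma)$. The construction takes polynomial time.

\emph{The action values.} For a policy $\pi$, let $z_{x\sigma}$ be the probability of taking the action that pays $M$ at $(x,\sigma)$, so that $V^\pi(x,\sigma)=Mz_{x\sigma}$. Define
\begin{gather*}
f(y,\tau)=\frac1{\deg y}\sum_{e=(x,y)}\ \sum_{\sigma:(\sigma,\tau)\in C_e}z_{x\sigma},\\
\bar f=\sum_{y,\tau}\nu(y)\pi(\tau|y)f(y,\tau),\qquad
\bar v=\sum_{y,\tau}\nu(y)\pi(\tau|y)Q^\pi(y,\tau).
\end{gather*}
Write $Q^\pi(x)$ for the value of the only action at $x\in I$. By the choice of $M$, the Bellman equations read
\begin{equation}\label{eq:qvalues}
Q^\pi(x)=\frac2\theta\Big(\sum_\sigma z_{x\sigma}-1\Big),\qquad Q^\pi(y,\tau)=-(1+g)+2f(y,\tau)+g\bar v.
\end{equation}
Averaging the second equation with the weights $\nu(y)\pi(\tau|y)$ gives
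\begin{equation}\label{eq:vbar}
\bar v=\frac{2\bar f-1-g}{1-g}.
\end{equation}

\emph{First case.} Suppose that a labeling satisfies all edges. Let $z_{x\sigma}$ be $1$ if $\sigma$ is the label of $x$ and $0$ otherwise, and let each $y$ play its label. Then $Q^\pi(x)=0$, $0\le f\le1$ and $\bar f=1$. By \eqref{eq:vbar}, $\bar v=1$. By \eqref{eq:qvalues}, $Q^\pi(y,\tau)=2f(y,\tau)-1\in[-1,1]$. Hence $\|Q^\pi-Q\|_\infty\le1$.

\emph{Second case.} Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. Assume, for a contradiction, that some $\pi$ has $\|Q^\pi-Q\|_\infty\le c$. The first equation in \eqref{eq:qvalues} gives $\sum_\sigma z_{x\sigma}\le1+\theta K/2\le2$ for every $x$. We can therefore label the vertices independently at random so that $x$ receives $\sigma$ with probability at least $z_{x\sigma}/2$, and $y$ receives $\tau$ with probability $\pi(\tau|y)$.

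Drawing $y$ from $\nu$ and then a uniform edge at $y$ yields a uniform edge of $E$. The expected fraction of satisfied edges is thus at least $\bar f/2$, so $\bar f\le2\delta$. By \eqref{eq:vbar} and \eqref{eq:gap}, $\bar v<-c$. But $\bar v$ is an average of action values whose target is $0$, which contradicts $\|Q^\pi-Q\|_\infty\le c$.

An algorithm with ratio $c$ returns a policy within distance $c$ of the target in the first case, and no such policy exists in the second. Evaluating its output exactly distinguishes the two cases in polynomial time.
\end{proof}

\end{document}
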